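# Dirichlet Mixtures of Logistic Autoregressions with Many Lags: Minimax Rates and Adaptive Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tang (2003) modeled the transition density of a Markov process as a Dirichlet process mixture of logistic autoregressions. He proved consistency for one lag and left convergence rates open. We determine the minimax rate of this model up to logarithmic factors, with a number of lags that may be as large as the sample size $n$. The levels and variances of the regimes lie in a fixed compact set, and the initial values are random with normal mixture conditional laws. If $d$ lags are relevant and each regime uses at most $s$ of them, the rate of the average Kullback-Leibler prediction risk is

$$\min\Big\{(d/s)^{s/(2s+1)}(s/n)^{(s+1)/(2s+1)},\ (s/n)^{1/2}\Big\}.$$

The lower bound is proved for $s\le n^{1/3}$. The logistic coefficients are unrestricted when $s\le\log n$, and otherwise are bounded by a fixed power $n^A$ with $A\ge5$. One Dirichlet process prior with a sparse Cauchy center measure attains the rate for all $d$ and $s$. No mixing rate is assumed, and the constants do not depend on the number of lags. For a fixed order $m$, the posterior contracts in Hellinger distance at the optimal rate $n^{-(m+1)/(4m+2)}$ up to logarithms, which is faster than $n^{-1/4}$ for every $m$. With normal instead of Cauchy coefficients, it cannot contract faster than $n^{-1/6}$ at a simple threshold model.

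KEY WORDS: adaptation, Dirichlet mixture, Markov process, minimax rate, posterior contraction, prediction, ridge function, threshold autoregression.

# Chapter 1. Introduction

## 1.1 Overview

A forecaster must decide how much of the past to use. For a smooth but otherwise arbitrary transition density, each further lag lowers the exponent of the convergence rate, and that exponent tends to zero. Tang (2003) proposed a nonparametric model with more structure. At each time a regime is drawn from an unknown distribution $P$. The regime generates the next value from a logistic function of a linear combination of $m$ lags.

Tang used the model with more than one lag, but his theory covers only consistency for $m=1$. He raised the problem of rates. He also suggested that additional lags help until overfitting begins, and that a Markov model loses little on independent data.

This paper answers these questions quantitatively. When the logistic coefficients are unrestricted, the model contains all mixtures of threshold regimes as limits. Its squared error rate is then $n^{-(m+1)/(2m+1)}$ up to logarithms, so the exponent never falls below $1/2$. If each regime uses a bounded number of lags, the cost of adding lags saturates. The risk is at most $n^{-1/2}$ times a logarithmic factor even when $n$ different lags matter. A Dirichlet mixture attains these rates without selecting an order, provided its center measure is suitably chosen.

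## 1.2 The Nonparametric Bayesian Model

We observe $X_{1-m},\dots,X_n$, where $m\le n$ and $n\ge3$. Put $Z_t=(X_{t-1},\dots,X_{t-m})$. Fix $a>0$ and $0<\underline\sigma<\overline\sigma$. A *regime* is a point $\theta=(u,v,\sigma,\gamma)$ with $u,v\in[-a,a]$, $\sigma\in[\underline\sigma,\overline\sigma]$ and $\gamma\in\mathbb R^{m+1}$. Let $g(x)=1/(1+e^{-x})$, let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and set

$$H(z,\theta)=u+(v-u)\,g\Big(\gamma_0+\sum_{j=1}^m\gamma_jz_j\Big),\qquad \psi_\theta(y|z)=\phi_\sigma\big(y-H(z,\theta)\big).$$

The regime *uses* lag $j$ if $\gamma_j\ne0$, and its *size* is $\max_{0\le j\le m}|\gamma_j|$. We also allow *threshold regimes*, in which $\gamma\neq0$ and $g$ is replaced by $1_{(0,\infty)}$. Their size is $\infty$. Given the past, $X_t$ has density

$$f_P(y|Z_t)=\int\psi_\theta(y|Z_t)\,dP(\theta),\qquad t\ge1.$$

**Definition 1.2.1.** Let $1\le s\le d\le m$ and $1\le B\le\infty$. A distribution $P$ belongs to $\mathcal P(d,s,B)$ if there is a set of $d$ lags such that $P$-almost every regime uses at most $s$ lags, all from that set, and has size at most $B$.

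The unrestricted model of order $m$ is $\mathcal P(m,m,\infty)$.

Let $\mathcal N$ be the class of mixtures of $N(\mu,\sigma^2)$ densities with $|\mu|\le a$ and $\sigma\in[\underline\sigma,\overline\sigma]$. We assume throughout that each initial value $X_t$, $t\le0$, has a conditional density in $\mathcal N$ given the earlier ones. The stationary process satisfies this assumption. Likelihoods are conditional on the initial values.

The prior $\Pi$ on $P$ is the Dirichlet process $D_{\alpha G}$, with $\alpha>0$ fixed. A draw from $G$ is a logistic regime constructed as follows.

1. The triple $(u,v,\sigma)$ is uniform on its range and independent of $\gamma$.
2. The number of lags used is $j\in\{1,\dots,m\}$ with probability proportional to $2^{-j}$. The lags form a uniformly chosen set of that size.
3. The intercept $\gamma_0$ and the coefficients of those lags are independent standard Cauchy variables.

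This prior does not depend on $d$, $s$ or $B$.

## 1.3 Outline

Chapter 2 discusses earlier work. Chapter 3 states the results and then proves them. The Appendix collects some elementary facts.

# Chapter 2. Literature Review

We first review rates for transition densities, and then the theory of ridge functions on which our proofs draw.

## 2.1 Mixture Priors and Transition Densities

The consistency theory of Tang (2003) was developed further by Ghosal and Tang (2006) and Tang and Ghosal (2007). Ghosal and van der Vaart (2007) gave a general rate theorem for Markov chains, under mixing and two-sided bounds on the transition densities. Xing (2008) and Martin and Hong (2012) gave further general theorems. Such theorems take a prior mass bound as an input. For normal mixtures that bound usually comes from moment matching, as in Ghosal and van der Vaart (2001). Moment matching relies on smoothness of the kernel in its parameter, which is lost as regimes approach thresholds.

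Adaptive rates over smoothness classes were obtained by Sart (2014) for transition densities, and by Norets and Pati (2017) and Norets and Petterson (2026) for conditional densities. Over these classes the exponent tends to zero with the number of relevant conditioning variables. Heiner and Kottas (2022) developed methodology for lag selection in Bayesian density autoregression. Mixtures in which each regime uses one lag go back to Raftery (1985).

## 2.2 Theoretical Results on Ridge Functions

Barron (1993) showed that mixtures of sigmoids admit approximation rates whose exponent is free of the dimension. Makovoz (1996) improved the exponent, and Siegel and Xu (2024) proved that the improvement is sharp. For fixed $m$, our exponent $(m+1)/(2m+1)$ is the one that their entropy bounds suggest for regression with an independent design. Parhi and Nowak (2023) proved the corresponding regression result for ReLU networks.

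The closest time series result is that of Chen and White (1999). They used Makovoz's bound to obtain rates faster than $n^{-1/4}$ for neural network sieve estimators, in fixed dimension and under mixing conditions. In high dimensions, Bach (2017) and Klusowski and Barron (2017) gave upper and lower bounds for regression, and McDonald and Barron (2024) bounded the risk of Bayesian networks.

Our problem differs from these in three ways. The object is a whole conditional density, so approximating weights must form a probability vector. The regressors are generated by the unknown density itself. Finally, the upper and lower bounds must agree uniformly in $d$ and $s$. We know of no earlier minimax result for this model, with or without a prior.

Several of our tools are adapted from other work. The passage from prior mass to prediction risk is that of Barron (1998), and the supermartingale in Section 3.4 follows Walker (2004). Lemma 3.3.1 is a form of iterated rounding with variance control; compare Bansal (2019) and Hayakawa, Oberhauser and Lyons (2022). The use of nearly orthogonal localized ridge functions for a lower bound follows Siegel and Xu (2024).

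# Chapter 3. Convergence Rates on Transition Densities

Section 3.1 defines the losses and Section 3.2 states the theorems. Sections 3.3 and 3.4 prove the upper bounds. Section 3.5 proves the lower bound, and Section 3.6 treats normal center measures.

## 3.1 Losses on the Space of Transition Densities

Write $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, and let $K(p,p')$ be the Kullback-Leibler divergence. Let $f_0=f_{P_0}$ be the true transition density and $\mu_0(z)$ its mean. A density forecast $\hat f_t$ and a point forecast $\hat\mu_t$ may depend on all observations before time $t$. Their risks are

$$R_n=\frac1n\sum_{t=1}^n\mathrm E\,K\big(f_0(\cdot|Z_t),\hat f_t\big),\qquad S_n=\frac1n\sum_{t=1}^n\mathrm E\big(\hat\mu_t-\mu_0(Z_t)\big)^2 .$$

Thus $S_n$ is the excess prediction mean squared error. The *Bayes forecasts* are the one-step posterior predictive density and its mean.

For a probability $\nu$ on $\mathbb R^m$, put

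$$h_\nu^2(f,f')=\int h^2\big(f(\cdot|z),f'(\cdot|z)\big)\,d\nu(z).$$

We write $h_n$ when $\nu$ is the empirical distribution of $Z_1,\dots,Z_n$. We write $h_{\pi_0}$ when $\nu$ is the true invariant distribution $\pi_0$ of $Z_t$.

Constants $c,C,n_0$ depend only on $a,\underline\sigma,\overline\sigma,\alpha$. Constants $c_m,C_m$ may also depend on $m$.

## 3.2 Main Results

Put $L=\log n$, $\Lambda=L+\min(s,\log B)$ and

$$r_n=\min\Big\{(d/s)^{s/(2s+1)}(s/n)^{(s+1)/(2s+1)},\ (s/n)^{1/2}\Big\}.$$

**Theorem 3.2.1.** *Let $P_0\in\mathcal P(d,s,B)$ and $M\ge1$.*

(a) *The Bayes forecasts satisfy $R_n+S_n\le Cr_n\Lambda L$.*

(b) $\mathrm E\,\Pi\big(h_n^2(f_P,f_0)>Mr_n\Lambda L^2\mid X\big)\le C(M^{-1}+n^{-1})$.

(c) $\mathrm E\,\Pi\big(h_{\pi_0}^2(f_P,f_0)>Mr_nL^4\mid X\big)\le C_m(M^{-1}+n^{-1})$.

**Theorem 3.2.2.** *Let $n\ge n_0$, $s\le n^{1/3}$ and $B\ge n^5$. Let the initial values be independent with density $q=\frac12\phi_{\underline\sigma}(\cdot-a)+\frac12\phi_{\underline\sigma}(\cdot+a)$. Suprema are over $P_0\in\mathcal P(d,s,B)$.*

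(a) *All forecasts satisfy $\sup R_n\ge cr_nL^{-5/2}$ and $\sup S_n\ge cr_nL^{-5/2}$.*

(b) *Every estimator $\hat f$ of the transition density satisfies*

$$\sup\Pr\big(h^2_{\pi_0}(\hat f,f_0)\ge c\,2^{-m}r_nL^{-5/2}\big)\ge1/7 .$$

We have $\Lambda=O(L)$ when $s\le L$, or when $B$ is a fixed power of $n$. The two theorems then identify the minimax prediction rate up to logarithms, and show that the Bayes forecasts adapt to it. Some cases are listed below.

| Class | Order of $r_n$ |
|---|---|
| Unrestricted, fixed order $m$ | $n^{-(m+1)/(2m+1)}$ |
| $s=d=m$, with $\log n\le m\le n^{1/3}$ and $B=n^5$ | $(m/n)^{1/2}$ |
| One lag per regime, $d\le n$ | $\min(d^{1/3}n^{-2/3},\,n^{-1/2})$ |

In general the rate stops depending on $d$ once $(d/s)^s\ge(n/s)^{1/2}$. We do not determine the exact logarithmic factor. Nor do we claim optimality when $s>n^{1/3}$, or when both $s$ and $\log B$ exceed all powers of $L$.

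The next theorem shows that the same prior is much faster at simple truths, and that its heavy tails matter.

**Theorem 3.2.3.** (a) *If the observations are i.i.d. with a density in $\mathcal N$, the Bayes forecasts satisfy $R_n+S_n\le CL^2/n$ for every $m\le n$. If $P_0\in\mathcal P(m,s,B)$ has $N$ atoms, they satisfy $R_n+S_n\le CNs\Lambda/n$.*

(b) *Fix $m$, let $M_n\to\infty$, and let $X_t=a\,\mathrm{sign}(X_{t-1})+\underline\sigma\varepsilon_t$ with independent standard normal $\varepsilon_t$. Then*

$$\mathrm E\,\Pi\big(h^2_{\pi_0}(f_P,f_0)>M_nL^3/n\mid X\big)\to0 .$$

*If the Cauchy variables in $G$ are replaced by standard normal variables, then instead*

$$\mathrm E\,\Pi\big(h^2_{\pi_0}(f_P,f_0)\le n^{-1/3}/M_n\mid X\big)\to0 .$$

The proofs use the number $k_n=nr_n/s$, which lies in $[1,\sqrt n\,]$. By the definition of $r_n$,

$$r_n=sk_n/n=k_n^{-1}\min\{1,(d/s)k_n^{-1/s}\}.\tag{3.2.1}$$

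We write $k=\lceil k_n\rceil$.

## 3.3 Prior Mass near $f_0$

We first show that about $k$ regimes approximate any member of $\mathcal P(d,s,B)$, whatever the distribution of the lags.

**Lemma 3.3.1.** *Let $\xi_1,\dots,\xi_N$ lie in a Hilbert space, with $N\ge k$. Let $\mathbb V$ be a subspace of dimension $D$, and let $\rho_i>0$ satisfy $\rho_i\ge\operatorname{dist}^2(\xi_i,\mathbb V)$. There is a probability vector $w$ with at most $k+2D+2$ nonzero entries such that*

$$\Big\|\sum_i(w_i-N^{-1})\xi_i\Big\|^2\le\frac2{kN}\sum_i\rho_i .$$

*Proof.* Write $\xi_i=\xi_i'+\xi_i''$ with $\xi_i'\in\mathbb V$ and $\xi_i''\perp\mathbb V$. Minimize

$$F(x)=\Big\|\sum_i(x_i-k/N)\xi_i''\Big\|^2+2\sum_i\rho_ix_i(1-x_i)$$

over $x\in[0,1]^N$, subject to $\sum x_i=k$ and $\sum(x_i-k/N)\xi_i'=0$. The constant vector $k/N$ is feasible, so the minimum is at most $2(k/N)\sum\rho_i$.

Suppose that a minimizer has $J>2D+2$ coordinates in $(0,1)$. The directions $b$ that are supported on these coordinates and preserve the constraints form a space of dimension greater than $J/2$. Relative to the norm $\sum\rho_ib_i^2$, the quadratic form $\|\sum b_i\xi_i''\|^2$ has trace at most $J$. Hence some such direction satisfies $\|\sum b_i\xi_i''\|^2<2\sum\rho_ib_i^2$. Along it $F$ is strictly concave, which contradicts minimality.

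At most $k$ coordinates equal one. Therefore $w=x/k$ has the required properties. □

**Lemma 3.3.2.** *Let $P_0\in\mathcal P(d,s,B)$ and let $\nu$ be any probability on $\mathbb R^m$. Some $P^*\in\mathcal P(d,s,B)$ with at most $CkL$ atoms satisfies $h_\nu^2(f_0,f_{P^*})\le CLr_n$.*

*Proof.* (i) *A net of half-spaces.* Let $\mathcal C$ consist of $\emptyset$, $\mathbb R^m$, and the open half-spaces involving at most $s$ of the $d$ relevant coordinates. We use the sampling argument of Dudley (1978).

Suppose that $k+1$ members of $\mathcal C$ have pairwise symmetric differences of $\nu$-measure greater than $\delta$, where $\delta\le1$. With positive probability, $N=\lceil CsL/\delta\rceil$ independent draws from $\nu$ separate all of them. By (A.5),

$$k+1\le2(ed/s)^s(eN/s)^s,$$

so $\delta\le CL(d/s)k^{-1/s}$. Thus, for a large constant $C_1$, the class $\mathcal C$ has a $\delta$-net of at most $k$ sets, where

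$$\delta=\min\{1,C_1L(d/s)k^{-1/s}\}\ge1/n .$$

(ii) *A subspace.* Put $\underline f(y)=\int\phi_\sigma(|y|+a)\,dP_0(\theta)$. Then $f_0(y|z)\ge\underline f(y)$. We work in the space $L^2\big(d\nu(z)\,dy/\underline f(y)\big)$, whose norm satisfies $h_\nu(f_0,f)\le\|f_0-f\|$.

Let $e_\sigma(y)=\sup_{|\mu|\le a}\{\phi_\sigma(y-\mu)+|\phi_\sigma'(y-\mu)|\}$. We have both $e_\sigma(y)\le Ce^{C|y|}\phi_\sigma(|y|+a)$ and $e_\sigma(y)\le Ce^{-cy^2}$. Hence

$$\int e_\sigma(y)^2\,dP_0(\theta)\big/\underline f(y)\le Ce^{-cy^2}.\tag{3.3.1}$$

For $0<x<1$, let $A_{\theta,x}\in\mathcal C$ be the set of $z$ at which the logistic or threshold factor of $\theta$ exceeds $x$. Then

$$\psi_\theta(y|z)=\phi_\sigma(y-u)-(v-u)\int_0^1\phi_\sigma'\big(y-u-(v-u)x\big)\,1_{A_{\theta,x}}(z)\,dx.\tag{3.3.2}$$

Make three changes in this formula.

- Replace each $A_{\theta,x}$ by a nearest member of the net. By Minkowski's inequality and (3.3.1), the $P_0$-average squared error is at most $C\delta$.
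- Restrict $y$ to $[-T,T]$, where $T=C\sqrt L$. By (3.3.1), the average squared error is at most $C/n$.
- Replace the exponential in $\phi_\sigma$ and $\phi_\sigma'$ by a Taylor polynomial. On $[-T,T]$ its argument is $O(L)$ and $1/\underline f\le n^C$. A degree of order $L$ therefore gives squared error at most $C/n$.

The result lies in the span $\mathbb V$ of the functions $y^j1_{[-T,T]}(y)1_A(z)$, where $j\le CL$ and $A$ is $\mathbb R^m$ or a member of the net. Consequently,

$$\dim\mathbb V\le CkL,\qquad\int\operatorname{dist}^2(\psi_\theta,\mathbb V)\,dP_0\le C\delta .$$

(iii) *Rounding.* By (3.3.1), $\int\|\psi_\theta\|^2dP_0\le C$. Draw $\theta_1,\dots,\theta_N$ independently from $P_0$. For $N$ large, some realization satisfies

$$\Big\|N^{-1}\sum_i\psi_{\theta_i}-f_0\Big\|^2\le\delta/k,\qquad N^{-1}\sum_i\operatorname{dist}^2(\psi_{\theta_i},\mathbb V)\le C\delta .$$

Apply Lemma 3.3.1 with $\rho_i=\operatorname{dist}^2(\psi_{\theta_i},\mathbb V)+\delta$. It gives $P^*$ with $\|f_{P^*}-f_0\|^2\le C\delta/k$. By (3.2.1), this is at most $CLr_n$. □

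From now on in this section, $\nu$ is the average of the laws of $Z_1,\dots,Z_n$. Put

$$D_n=\int\prod_{t=1}^n\frac{f_P(X_t|Z_t)}{f_0(X_t|Z_t)}\,d\Pi(P).$$

**Proposition 3.3.1.** *If $P^*\in\mathcal P(m,s,B)$ has $N$ atoms, then*

$$\mathrm E(-\log D_n)\le C\{nL\,h_\nu^2(f_0,f_{P^*})+Ns\Lambda\}.$$

*Proof.* The left side is at most $Cn$, because $K$ is bounded on $\mathcal N\times\mathcal N$. We may therefore assume $N\le n$. We first show that every atom $\theta^*$ satisfies

$$G\Big\{\theta:\int\|\psi_\theta(\cdot|z)-\psi_{\theta^*}(\cdot|z)\|_1\,d\nu(z)\le C/n\Big\}\ge e^{-Cs\Lambda}.\tag{3.3.3}$$

Suppose that $\theta^*$ has size at most $B'$, where $1\le B'<\infty$. Choose $s$ lags that include those it uses. Consider the regimes on these lags whose $s+4$ parameters are within $n^{-2}$ of those of $\theta^*$. They belong to the set in (3.3.3), by (A.2) and (A.3). Their $G$-measure is at least

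$$2^{-s}m^{-s}(cn^{-2})^{s+4}(B'+2)^{-2(s+1)}\ge e^{-Cs\log(nB')}.$$

It now suffices to show that a regime of size greater than $B_0=e^{C_2(s+L)}$ is within $C/n$ of a logistic regime of size $B_0$, in the distance used in (3.3.3).

Normalize its coefficients to have maximum absolute value one. Denote the resulting linear form by $\lambda_0+\lambda^TW$, where $W$ consists of $s$ of the lagged observations. Rescaling to size $B_0$ changes the logistic or threshold factor by at most $\exp(-B_0|\lambda_0+\lambda^TW|)$.

By (A.3), $\Pr(|W|>R)\le1/n$ for $R^2=C(s+L)$. Let $0<x\le1/4$, and consider the slab $\{|\lambda_0+\lambda^TW|\le x\}$. If $|\lambda|<1/(2R)$, then $|\lambda_0|=1$ and the slab misses the ball of radius $R$. Otherwise the slab has width at most $4Rx$. In either case (A.3) and (A.6) give

$$\Pr(|\lambda_0+\lambda^TW|\le x)\le n^{-1}+xe^{C(s+L)} .$$

Take $x=L/B_0$ with $C_2$ large. This proves (3.3.3).

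Next use the stick-breaking representation of Sethuraman (1994). Require the first $N$ atoms to lie in the respective sets (3.3.3). Require the first $N$ stick fractions to be within $n^{-2}$ of those of $P^*$, the last of which is one. The two weight sequences are then within $2N/n^2$ in $\ell^1$.

The Beta$(1,\alpha)$ law gives every subinterval of $[0,1]$ of length $n^{-2}$ a probability of at least $n^{-C}$. Our requirements therefore define an event $U$ with $\Pi(U)\ge e^{-CNs\Lambda}$. On $U$ we have $h^2_\nu(f_P,f_{P^*})\le C/n$. By Jensen's inequality,

$$\mathrm E(-\log D_n)\le-\log\Pi(U)+n\sup_U\int K\big(f_0(\cdot|z),f_P(\cdot|z)\big)\,d\nu(z).\tag{3.3.4}$$

The triangle inequality and (A.1) complete the proof. □

*Proof of Theorems 3.2.1(a) and 3.2.3(a).* For the Bayes forecasts, the chain rule gives $nR_n=\mathrm E(-\log D_n)$, and (A.1) gives $S_n\le CR_n$. Lemma 3.3.2 and Proposition 3.3.1 yield

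$$\mathrm E(-\log D_n)\le C(nL^2r_n+kLs\Lambda)\le Cnr_n\Lambda L.\tag{3.3.5}$$

This proves Theorem 3.2.1(a). If $P_0$ has $N$ atoms, take $P^*=P_0$.

An i.i.d. truth can be represented with $u=v$ and $\gamma=0$. The integral in (3.3.2) then vanishes, so steps (ii) and (iii) of Lemma 3.3.2 apply with $k=1$ and $\delta=1/n$. They give $CL$ atoms and squared error $C/n$. Now apply Proposition 3.3.1 with $s=B=1$. □

## 3.4 Contraction of the Posterior

Parts (b) and (c) of Theorem 3.2.1 follow from (3.3.5) and the next proposition. For (c), note that $\Lambda\le(m+1)L$. The first assertion of Theorem 3.2.3(b) follows in the same way with $\Delta=CL$.

**Proposition 3.4.1.** *Suppose that $\mathrm E(-\log D_n)\le\Delta$, where $\Delta\ge L$. For $M\ge1$,*

$$\mathrm E\,\Pi\big(h_n^2(f_P,f_0)>M\Delta L/n\mid X\big)\le C(M^{-1}+n^{-1}),$$

$$\mathrm E\,\Pi\big(h_{\pi_0}^2(f_P,f_0)>M\Delta L^2/n\mid X\big)\le C_m(M^{-1}+n^{-1}).$$

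*Proof.* Since $\mathrm E(\log D_n)^+\le\mathrm ED_n=1$, Markov's inequality gives

$$\Pr(D_n<e^{-J})\le(\Delta+1)/J.\tag{3.4.1}$$

Fix an integer $J$ with $\Delta\le J\le n$.

(i) *The sieve.* Define the cost of $\gamma$ as the number of lags used plus $\sum_j\log(1+|\gamma_j|)$. Under $G$, a small multiple of the cost has an exponential moment bounded uniformly in $m$. The weight remaining after $N$ sticks has mean $\{\alpha/(1+\alpha)\}^N$. Take $N=\lceil CJ\rceil$. Outside an event of prior probability at most $2e^{-2J}$, the remaining weight is at most $1/n$ and the first $N$ atoms have total cost at most $CJ$.

Partition this sieve into cells by rounding the first $N$ atoms and weights. Round $\gamma$ toward zero with mesh $n^{-3}$, round $(u,v,\sigma)$ with mesh $n^{-1}$, and round the weights with mesh $(nN)^{-1}$. We have

$$\sum_{\gamma\in n^{-3}\mathbb Z^{m+1}}e^{-6L\,\mathrm{cost}(\gamma)}\le3n^3(1+3n^{-3})^m\le Cn^3 .$$

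Hence the number $Q$ of cells satisfies $\log Q\le CJL$. By (A.2), two members of one cell satisfy

$$\|f_P(\cdot|z)-f_{P'}(\cdot|z)\|_1\le C/n\quad\text{when }\max_j|z_j|\le n.\tag{3.4.2}$$

All the $Z_t$ lie in this range with probability at least $1-C/n$.

(ii) *The loss along the path.* For a cell $\mathcal A$ of positive prior mass, let $I_{\mathcal A}$ be its contribution to $D_n$. Let $\bar f_t$ be the predictive density under the prior conditioned on $\mathcal A$, and put

$$T_{\mathcal A}=\sum_{t=1}^n h^2\big(\bar f_t,f_0(\cdot|Z_t)\big).$$

Given the past, the mean of $\{\bar f_t(X_t)/f_0(X_t|Z_t)\}^{1/2}$ is $1-h^2(\bar f_t,f_0(\cdot|Z_t))/2$. Therefore $\mathrm E\big[I_{\mathcal A}^{1/2}e^{T_{\mathcal A}/2}\big]\le1$. With probability at least $1-e^{-J}$, every cell satisfies

$$I_{\mathcal A}\le Q^2e^{2J-T_{\mathcal A}}.$$

When all the $Z_t$ are in the range of (3.4.2), every $P\in\mathcal A$ satisfies $nh_n^2(f_P,f_0)\le2T_{\mathcal A}+C$. Thus, for $C_3$ large, the cells that meet $\{h_n^2>C_3JL/n\}$ contribute at most $e^{-2J}$ to $D_n$.

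By Fubini's theorem, the complement of the sieve contributes at most $2e^{-2J}$ in expectation. Combining these bounds with (3.4.1),

$$\mathrm E\,\Pi(h_n^2>C_3JL/n\mid X)\le C(\Delta/J+n^{-1}).$$

This also holds for $J>n$, because $h^2\le2$. Taking $J=\lfloor M\Delta/C_3\rfloor$ proves the first assertion, which is trivial for bounded $M$.

(iii) *The stationary loss.* By (A.4), the law of $Z_{t+\ell}$ given $Z_t$ is within $1/n$ of $\pi_0$ in total variation, where $\ell=\lceil C_mL\rceil$. We may assume $n>2\ell$. Choose one $P$ in each cell, and put $\zeta(z)=h^2(f_P(\cdot|z),f_0(\cdot|z))/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning gives

$$\mathrm E\exp\Big\{-\sum_{t=1}^n\zeta(Z_t)\Big\}\le\exp\Big\{-\frac12\Big\lfloor\frac{n-1}{\ell}\Big\rfloor\Big(\int\zeta\,d\pi_0-\frac1n\Big)\Big\}.$$

Take a union bound over the cells. Use (3.4.2) and the bound $\pi_0(\max_j|z_j|>n)\le C/n$. With probability at least $1-C/n$, we obtain

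$$h^2_{\pi_0}(f_P,f_0)\le C_mL\{h_n^2(f_P,f_0)+JL/n\}$$

throughout the sieve. The second assertion now follows from (ii). □

## 3.5 The Minimax Lower Bound

We perturb the i.i.d. law $q$ by many nearly orthogonal ridge functions. The perturbation changes the law of its own regressors, so we must also show that it changes this law only slightly.

In this section $\nu=q^{\otimes m}$, the norm $\|\cdot\|$ is that of $L^2(\nu)$, and $n$ is large. Put

$$\omega=C_4\sqrt L,\qquad N=\lfloor\min(d/s,k^{1/s})\rfloor,\qquad d_0=Ns,\qquad\delta=c_1Nk^{-1/s}/\omega,$$

with $C_4$ large and $c_1$ small. By (3.2.1),

$$c\,kr_n/\sqrt L\le\delta\le Ckr_n,\qquad 1/n\le\delta\le c_1/\omega.\tag{3.5.1}$$

Since $s\le n^{1/3}$, we have $k\ge(n/s)^{s/(2s+1)}\ge s/2$. Bernoulli's inequality then gives

$$d_0\le sk^{1/s}\le s+k\le3k.\tag{3.5.2}$$

**Lemma 3.5.1.** *Let $w(x)=e^{-x^2/2}\cos\omega x$. There are $k2^s$ functions $w_j(z)=w((e_j^Tz-b_j)/\delta)$ such that*

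$$c\delta\le\|w_j\|^2\le C\delta,\qquad|\langle w_i,w_j\rangle|\le n^{-10}\quad(i\ne j).$$

*Here $b_j\in[0,1]$, and $e_j$ is a unit vector supported on $s$ of the first $d_0$ coordinates.*

*Proof.* Take a maximal $\delta$-separated subset of $\{x/|x|:x\in[1,2]^s\}$. Cylinders about these directions, of length $2\sqrt s$ and radius $2\sqrt s\,\delta$, cover the cube $[1,2]^s$. By (A.6), there are therefore at least $C^{-s}\delta^{1-s}$ directions.

Divide the first $d_0$ coordinates into $s$ blocks of size $N$. Place a copy of these directions on each of the $N^s$ supports that have one coordinate in each block. Vectors on different supports are at least $1/(2\sqrt s)$ apart. Different supports occur only if $N\ge2$. In that case $2^s\le k\le n$, and hence $1/(2\sqrt s)\ge\delta$.

For each direction use the offsets $0,\omega\delta,2\omega\delta,\dots$ in $[0,1]$. This gives at least $(N/(C\delta))^s/\omega\ge k2^s$ functions.

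Under $\nu$, the variable $e^TZ$ is the sum of a $N(0,\underline\sigma^2)$ variable and an independent centered variable of variance $a^2$. Its density is at most $C$ everywhere and at least $c$ on $[-1,2]$. This proves the bounds on the norms.

For equal directions and different offsets, $|w_iw_j|\le e^{-\omega^2/4}$ pointwise. For different directions, write $w(x)=\mathrm Ee^{\mathrm iUx}$, where $U$ is $\pm\omega$ with equal probabilities plus a standard normal variable. Let $U'$ be an independent copy of $U$. The directions have nonnegative entries, so $|Ue_i+U'e_j|\ge|U|\delta/\sqrt2$. The characteristic function of $\nu$ is bounded in modulus by $e^{-\underline\sigma^2|\xi|^2/2}$. Hence

$$|\langle w_i,w_j\rangle|\le\mathrm Ee^{-\underline\sigma^2U^2/4}\le Ce^{-c\omega^2}\le n^{-10}.\qquad□$$

*Proof of Theorem 3.2.2.* (i) *The alternatives.* Divide the functions into $k$ groups of size $2^s$. Let $\tau$ choose one function and one sign from each group, uniformly and independently. Let $\eta_\tau$ be $\lambda$ times the sum of the chosen signed functions, where $\lambda=c_2/(kL)$ and $c_2$ is small. If $\tau$ and $\tau'$ differ in $j$ groups, Lemma 3.5.1 gives

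$$\|\eta_\tau-\eta_{\tau'}\|^2\ge c\lambda^2\delta j.\tag{3.5.3}$$

Put $\kappa(y)=\tanh(ay/\underline\sigma^2)$ and $f^\eta(y|z)=q(y)\{1+\eta(z)\kappa(y)\}$. The mean of $f^\eta(\cdot|z)$ is $a\eta(z)$.

The choice $\eta(z)=\pm\mathrm{sign}(e^Tz-b)$ corresponds to a threshold regime with levels $-a$ and $a$. Moreover,

$$w(x)=\tfrac12\int w'(b)\,\mathrm{sign}(x-b)\,db .$$

Thus $f^{\eta_\tau}$ is a mixture of threshold regimes of total mass at most $Ck\lambda\omega\le1/2$. The remaining mass is divided equally between the constant regimes at $-a$ and $a$.

Replace each threshold at $e^Tz=b$ by the logistic factor $g(n^4(e^Tz-b))$. Move the mass with $|b|>n$, which is $O(e^{-n})$, to a constant regime. This gives $P_\tau\in\mathcal P(d,s,n^5)$. For each of the $k$ functions, the mixing density of $b$ is at most $C\lambda\omega/\delta$. Hence

$$\sup_z\|f_{P_\tau}(\cdot|z)-f^{\eta_\tau}(\cdot|z)\|_1\le Cn^{-3},\qquad f_{P_\tau}\ge q/2.\tag{3.5.4}$$

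(ii) *The law of the lags.* Let $\epsilon^2=22\lambda^2kL$. Hoeffding's inequality for the signs gives $\Pr(|\eta_\tau(z)|>\epsilon)\le n^{-10}$ for each fixed $z$.

Let $\tilde\eta_\tau$ be $\eta_\tau$ clipped to $[-\epsilon,\epsilon]$. Let $\tilde{\mathbb P}$ be the joint law of $\tau$ and the chain with transition density $f^{\tilde\eta_\tau}$. Let $\mathbb P$ be the corresponding joint law with $f_{P_\tau}$.

Work under $\tilde{\mathbb P}$. Condition on $\tau$ and on the observations before time $t-d_0$. The likelihood ratio of $(X_{t-d_0},\dots,X_{t-1})$ with respect to $q^{\otimes d_0}$ is a product of factors $1+\tilde\eta_\tau\kappa$, with factor one at times $\le0$.

Under either law, the logarithm of each factor is bounded by $2\epsilon$ and has conditional mean $O(\epsilon^2)$. By (3.5.2), $d_0\epsilon^2\le66c_2^2/L$. Azuma's inequality therefore puts the ratio in $[e^{-1},e]$, outside a set of probability at most $n^{-10}$ under both laws. For any function $0\le F\le1$ of the first $d_0$ lags, possibly depending on the conditioning variables, it follows that

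$$e^{-1}\int F\,d\nu-n^{-10}\le\tilde{\mathrm E}\big[F(Z_t)\mid\tau,X_{<t-d_0}\big]\le e\int F\,d\nu+n^{-10}.\tag{3.5.5}$$

Take $F=1\{|\eta_\tau|>\epsilon\}$. Clipping then occurs at some $t\le n$ with $\tilde{\mathbb P}$-probability $O(n^{-9})$. A step-by-step coupling and (3.5.4) give

$$\|\mathbb P-\tilde{\mathbb P}\|_{TV}\le Cn^{-2}.\tag{3.5.6}$$

(iii) *Fano's inequality.* Suppose that $\tau$ and $\tau'$ differ in one group. At each $z$, the divergence between their clipped transition densities is at most $2(\eta_\tau-\eta_{\tau'})^2$. By (3.5.5), (3.5.1) and (3.2.1), the divergence between the two path laws is at most

$$Cn\lambda^2\delta\le Cs/L^2 .$$

Each group offers $2^{s+1}$ choices. Condition on the other groups and apply Fano's inequality. Any estimator of a given group errs with probability at least

$$1-\frac{Cs/L^2+\log2}{(s+1)\log2}\ge\frac13 .$$

It follows that any estimator of $\tau$ errs in at least $k/6$ groups with probability at least $1/6$. Given an estimator $\hat\eta$, apply this to the index of the nearest $\eta_\tau$. Since $\lambda^2\delta k\ge cr_nL^{-5/2}$, inequality (3.5.3) yields

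$$\tilde{\mathbb P}\big(\|\hat\eta-\eta_\tau\|^2\ge cr_nL^{-5/2}\big)\ge1/6.\tag{3.5.7}$$

(iv) *Forecasts.* We may clip $\hat\mu_t$ to $[-a,a]$. Regard $\hat\mu_t/a$ as a function $\hat\eta$ of the last $d_0$ observations, this function being determined by the earlier observations. By (3.5.5) and (3.5.7),

$$\tilde{\mathrm E}\big(\hat\mu_t-a\eta_\tau(Z_t)\big)^2\ge cr_nL^{-5/2}.$$

We have $r_n\ge n^{-2/3}$, so the errors in (3.5.4) and (3.5.6) are negligible. The bound therefore holds under $\mathbb P$, with the mean of $f_{P_\tau}$ in place of $a\eta_\tau$. Averaging over $t$ proves the assertion for $S_n$.

For a density forecast, put $\hat\eta=\int\kappa\hat f_t\big/\int\kappa^2q$, clipped to $[-1,1]$. Since $\int\kappa f^\eta=\eta\int\kappa^2q$ and $|\kappa|\le1$,

$$|\hat\eta-\eta_\tau|\le C\,h(\hat f_t,f_{P_\tau})+Cn^{-3}.\tag{3.5.8}$$

The same argument, together with $h^2\le K$, proves the assertion for $R_n$.

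(v) *Estimators.* Define $\hat\eta(z)$ from $\hat f(\cdot|z)$ in the same way. By (3.5.4), the invariant law under $P_\tau$ is at least $2^{-m}\nu$. Now (3.5.6), (3.5.7) and (3.5.8) prove (b). □

## 3.6 Normal Center Measures

*Proof of the second assertion of Theorem 3.2.3(b).* Put $b=n^{1/3}$. Let $U$ be the event that the first stick has weight at least $1-1/n$, that the first atom uses lag one only, and that its parameters $(u,v,\sigma,\gamma_0,\gamma_1)$ are within $1/n$ of $(-a,a,\underline\sigma,0,b)$. Then $\Pi(U)\ge e^{-Cb^2}$.

On $U$ we have $f_P\ge(1-1/n)\psi_{\theta_1}$. The formula for the divergence between two normal laws gives

$$K\big(f_0(\cdot|z),f_P(\cdot|z)\big)\le C\{e^{-2b|z_1|}+(1+z_1^2)/n\}.$$

By (A.3), the right side has expectation at most $C/b$ at $z=Z_t$. Hence (3.3.4) gives $\mathrm E(-\log D_n)\le Cb^2$.

Fix $A>1$. By (3.4.1), $\Pr(D_n<e^{-A^2b^2/4})\le C/A^2$. By Markov's inequality, the set $\mathcal E=\{P:P(|\gamma_1|>Ab)>1/n\}$ has prior probability at most $2ne^{-A^2b^2/2}$. Fubini's theorem then yields

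$$\limsup_n\mathrm E\,\Pi(\mathcal E\mid X)\le C/A^2 .$$

Let $P\notin\mathcal E$, and let $0<|z_1|\le1/(2Ab)$. Changing the sign of $z_1$ changes the mean of $f_P(\cdot|z)$ by at most $aAb|z_1|+2a/n\le a$. It changes the true mean by $2a$. At one of the two points, therefore, the means differ by at least $a/2$.

The density of $\pi_0$ is bounded below on $[-1,1]^m$. By (A.1), it follows that $h^2_{\pi_0}(f_P,f_0)\ge c_m/(Ab)$. This exceeds $n^{-1/3}/M_n$ for large $n$. Letting $A\to\infty$ completes the proof. □

# Appendix. Some Useful Results

**(A.1)** Let $p,p'\in\mathcal N$ have means $\mu,\mu'$. Then

$$(\mu-\mu')^2\le Ch^2(p,p'),\qquad h^2(p,p')\le K(p,p')\le C\min\{1,\ Lh^2(p,p')+1/n\}.$$

The first inequality follows from the Cauchy-Schwarz inequality and the bounded second moments. For the last, note that $|\log(p/p')|\le C(1+y^2)$, which bounds $K$ by a constant. On $|y|\le C\sqrt L$, apply

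$$x\log x-x+1\le C(1+|\log x|)(\sqrt x-1)^2$$

with $x=p/p'$. The normal tails bound the remaining integral by $C/n$.

**(A.2)** For $\sigma,\sigma'\ge\underline\sigma$, differentiation gives

$$\|\phi_\sigma(\cdot-\mu)-\phi_{\sigma'}(\cdot-\mu')\|_1\le C(|\mu-\mu'|+|\sigma-\sigma'|).$$

**(A.3)** Any vector $W$ of $s$ distinct observations has a density bounded by $C^s$, and $\mathrm Ee^{c|W|^2}\le C^s$. Both bounds follow by successive conditioning, since every conditional density is in $\mathcal N$.

**(A.4)** Every $p\in\mathcal N$ satisfies $p(y)\ge c\,\phi_{\underline\sigma}(|y|+a)$. Hence the $m$-step kernel of $Z_t$ satisfies Doeblin's condition with constant $c^m$. The chain has a unique invariant law and converges to it geometrically, uniformly in the starting point and in $P_0$.

**(A.5)** (Cover, 1965.) Half-spaces cut at most $2\sum_{i=0}^s\binom{N-1}{i}$ subsets from $N$ points in $\mathbb R^s$. For $N\ge s$, this number is at most $2(eN/s)^s$.

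**(A.6)** In any dimension, a ball of radius $R$ has volume at most $e^{\pi R^2}$, because $\int e^{-\pi|x|^2}dx=1$.

# List of References

[1] Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research* **18**(19): 1-53.

[2] Bansal, N. (2019). On a generalization of iterated and randomized rounding. *Proceedings of the 51st ACM Symposium on Theory of Computing*.

[3] Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* **39**: 930-945.

[4] Barron, A. R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*, Oxford University Press.

[5] Chen, X. and White, H. (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. *IEEE Transactions on Information Theory* **45**: 682-691.

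[6] Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* **14**: 326-334.

[7] Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability* **6**: 899-929.

[8] Ghosal, S. and Tang, Y. (2006). Bayesian consistency for Markov processes. *Sankhyā* **68**: 227-239.

[9] Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics* **29**: 1233-1263.

[10] Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics* **35**: 192-223.

[11] Hayakawa, S., Oberhauser, H. and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. *Advances in Neural Information Processing Systems* **35**.

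[12] Heiner, M. and Kottas, A. (2022). Bayesian nonparametric density autoregression with lag selection. *Bayesian Analysis* **17**. arXiv:2003.09759.

[13] Klusowski, J. M. and Barron, A. R. (2017). Minimax lower bounds for ridge combinations including neural nets. *IEEE International Symposium on Information Theory*.

[14] Makovoz, Y. (1996). Random approximants and neural networks. *Journal of Approximation Theory* **85**: 98-109.

[15] Martin, R. and Hong, L. (2012). On convergence rates of Bayesian predictive densities and posterior distributions. arXiv:1210.0103.

[16] McDonald, C. and Barron, A. R. (2024). Rapid Bayesian computation and estimation for neural networks via log-concave coupling. Preprint.

[17] Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory* **33**: 980-1012.

[18] Norets, A. and Petterson, M. S. (2026). Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. arXiv:2610.39177.

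[19] Parhi, R. and Nowak, R. D. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Transactions on Information Theory* **69**: 1125-1140.

[20] Raftery, A. E. (1985). A model for high-order Markov chains. *Journal of the Royal Statistical Society, Series B* **47**: 528-539.

[21] Sart, M. (2014). Estimation of the transition density of a Markov chain. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **50**: 1028-1068.

[22] Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statistica Sinica* **4**: 639-650.

[23] Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics* **24**: 481-537.

[24] Tang, Y. (2003). *Dirichlet Process Mixture Models for Markov Processes*. Ph.D. dissertation, North Carolina State University.

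[25] Tang, Y. and Ghosal, S. (2007). Posterior consistency of Dirichlet mixtures for estimating a transition density. *Journal of Statistical Planning and Inference* **137**: 1711-1726.

[26] Walker, S. (2004). New approaches to Bayesian consistency. *Annals of Statistics* **32**: 2028-2043.

[27] Xing, Y. (2008). Convergence rates of posterior distributions for observations without the iid structure. arXiv:0811.4677.
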